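# Pure Approximate Equilibria in Stochastic Quitting Games with Redistribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo's quitting game has a pure equilibrium when its payoffs are deterministic, and may have none when they are random. We determine how well equilibrium can be approximated when $m\ge3$ players of equal weight choose stopping times on a finite probability space, with payoff processes bounded by one. The answer is governed by the ratio $r$ of the dummy player's weight to the weight of one player. For a fixed number $T\ge2$ of exercise dates, the worst-case error tends to zero if and only if $r\to\infty$. In the zero-sum case it therefore stays bounded below, however many players there are. For fixed $T\ge4$, the worst-case error over all $m$ has exact order $(1+r)^{-1/3}$.

**Keywords:** Dynkin game, quitting game, redistribution of payoffs, pure approximate equilibrium, large games.

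**AMS Subject Classification:** 91A06, 91A10, 91A15, 60G40.

## 1 Introduction

The two-person stopping game of Dynkin [7] underlies the game options of Kifer [14]. In most of its multi-player versions, such as that of Solan and Vieille [16], the first exercise ends the game for everyone.

Guo [9] studied contracts in which the gains of exercising players are charged to the remaining players in proportion to fixed weights. If the weights sum to less than one, the balance belongs to a *dummy player* who cannot exercise. In his *quitting game*, players leave individually while the others carry on. He proved that the deterministic quitting game has an optimal equilibrium in pure strategies, and gave a stochastic example with three players and no pure Nash equilibrium [9, §5.3]. Guo and Rutkowski [10, 11] developed the model further. Their multi-period stochastic existence theory concerns recursively defined games, and they note in [11] that stochastic quitting games typically lack optimal equilibria.

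Pure strategies matter here because the intended application is hedging. We therefore ask how far the existence theorem extends to the stochastic game if exact equilibrium is relaxed to pure $\epsilon$-equilibrium. Give each of $m$ players the weight $1/(m+r)$, so that the dummy weighs as much as $r$ players. Let $\varepsilon_T(m,r)$ be the smallest error that can be guaranteed with $T$ exercise dates and payoff processes bounded by one. Probability spaces are finite and strategies are stopping times.

Our results are Theorems 3.1, 4.1 and 5.1. With absolute constants $c,C>0$, they give
$$
\begin{aligned}
\varepsilon_T(m,r)&\le C\big((r+T)/r^2\big)^{1/3} &&\text{for all } m,\ T \text{ and } r\ge1,\\
\varepsilon_2(m,r)&\ge c(r_0)>0 &&\text{for all } m\ge3 \text{ and } 0\le r\le r_0,\\
\varepsilon_4(m,r)&\ge c\,(1+r)^{-1/3} &&\text{for all } r\ge0 \text{ and } m\ge m_0(r).
\end{aligned}
$$
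Thus dividing a zero-sum contract among many small players does not make the error small. For a fixed horizon, a dummy that is large compared with one player does, even if its share of the whole contract is negligible.

This differs from the usual behaviour of large games, where approximate equilibria improve with the number of players. See Kalai [13] and, for mean-field stopping games, Cosso, D'Andolfi and Dumitrescu [5]. The closest general result is that of Azrieli and Shmaya [2]. With $k$ strategies per player, they obtain a pure $\epsilon$-equilibrium if no player can change another's payoff by more than $\epsilon/\sqrt{8m\log(2km)}$, or by more than $\epsilon/(2k)$ in an anonymous game. Our games are not anonymous, $k$ is unbounded, and a player's influence can be of order $1/r$ or larger.

Several ideas are borrowed. Lemma 3.3 is a second-moment form of Bansal's rounding [4]. Lemma A.1 adapts the idea behind the fixed-point-free maps of Lin and Sternfeld [15] and the path construction of Hirsch, Papadimitriou and Vavasis [12]. Lemma A.2 is an analogue of the Sonnenschein–Mantel–Debreu theorem [6]. Anbalagan, Norin, Savani and Vetta [1] used tournaments to exclude equilibria of small support, and we use them in a similar role.

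Section 2 sets up the game. Section 3 proves the upper bound. Section 4 shows how to force a large population to quit, and deduces the bound for two dates. Section 5 proves that the exponent $1/3$ is optimal. Auxiliary proofs are in the Appendix.

## 2 Approximate Equilibrium

Let $(\Omega,\mathcal F,\mathbb P)$ be a finite probability space with no null points, and let $(\mathcal F_t)_{t=0}^T$ be a filtration with $\mathcal F_0$ trivial.

**Definition 2.1 (Stochastic Quitting Game).** The game is specified by a real number $r\ge0$ and adapted processes $X_{k,t}$, $1\le k\le m$. Player $k$ chooses a stopping time $s_k\le T$. If $s_k<T$, he *exercises* and receives $X_{k,s_k}$. If $s_k=T$, he *stays* and receives $X_{k,T}+\ell(s)$, where
$$
\ell(s)=-\frac{D(s)}{r+\nu(s)},\qquad D(s)=\sum_{i}(X_{i,s_i}-X_{i,T}),
$$
and $\nu(s)$ is the number of players who stay. Players maximise expected payoffs.

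This is the rule of [9] with weights $a_k=1/(m+r)$. As there, we call $r=0$ the zero-sum case: the total payoff is then $\sum_kX_{k,T}$ unless everyone exercises.

**Definition 2.2 (Equilibrium Error).** A profile of stopping times is an *$\epsilon$-equilibrium* if no player gains more than $\epsilon$ by changing his stopping time. Let $\varepsilon_T(m,r)$ be the infimum of those $\epsilon$ for which every game with parameters $T,m,r$ and $|X_{k,t}|\le1$ has an $\epsilon$-equilibrium.

The profile in which everyone stays gives $\varepsilon_T\le2$. Repeating the last exercise date shows that $\varepsilon_T$ is nondecreasing in $T$.

**Remark 2.3.** An $\epsilon$-equilibrium remains one if exercises are observed, because a deviating player can already predict what he would observe. The upper bound therefore also holds with observation. The lower bounds are proved for Definition 2.1.

Our examples are described in *fund form*. Given random variables $F$ and $\xi_1,\dots,\xi_m$, put
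$$
X_{k,T}=\xi_k+\frac{F-\sum_i\xi_i}{m+r}.
$$
Define the *claim* $c_k$ to be $X_{k,s_k}$ if player $k$ exercises and $\xi_k$ if he stays. Substitution shows that a player who stays receives $\xi_k+\lambda$, where
$$
\lambda=\frac{F-\sum_ic_i}{r+\nu(s)}.\tag{1}
$$
The total payoff of the $m$ players is a convex combination of $\sum_ic_i$ and $F$. For $r>0$ it equals $F-r\lambda$.

## 3 Existence of Approximate Equilibria

**Theorem 3.1.** *There is an absolute constant $C$ such that, for all $m$, $T$ and $r\ge1$,*
$$
\varepsilon_T(m,r)\le C\Big(\frac{r+T}{r^2}\Big)^{1/3}.
$$

The idea is as follows. Rounding the mixed strategies of $n$ remaining players disturbs $D$ by about $\sqrt n$. At a cost of order $\epsilon$ to each player, a fraction $\epsilon$ of them can be made to stay. The disturbance in $\ell$ is then about $\sqrt n/(r+\epsilon n)\le(\epsilon r)^{-1/2}$, which equals $\epsilon$ when $\epsilon=r^{-1/3}$.

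Replacing $X_{k,T}$ by its conditional expectation given $\mathcal F_{T-1}$ does not change expected payoffs. We may thus assume that $\mathcal F=\mathcal F_{T-1}$. For a random variable $z$, write
$$
h_k(\tau,z)=X_{k,\tau}+z\mathbf 1_{\{\tau=T\}},\qquad \hat\ell(s)=\max\{\ell(s),-2\}.
$$
The proof uses two lemmas.

**Lemma 3.2.** *If each $s_k$ maximises $\mathbb E\,h_k(\cdot,z)$ to within $\eta$, then the game has an $\epsilon$-equilibrium with $\epsilon=\eta+2\,\mathbb E|\hat\ell(s)-z|+4/r$.*

**Lemma 3.3 (Rounding).** *Let $(A_k,B_k)$, $1\le k\le m$, be finitely valued random vectors in a product of two Euclidean spaces, the first of dimension $d$. Suppose $\|A_k\|\le a$. Then one can choose a possible value $(a_k,b_k)$ of each so that*
$$
\Big\|\sum_k(a_k-\mathbf EA_k)\Big\|^2\le6da^2,\qquad
\Big\|\sum_k(b_k-\mathbf EB_k)\Big\|^2\le6\sum_k\mathbf E\|B_k\|^2 .
$$

Both are proved in Appendix A.1. The symbol $\mathbf E$ always refers to auxiliary randomisation, and $\mathbb E$ to $\Omega$.

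*Proof of Theorem 3.1.* If $r^2\le r+T$, use $\varepsilon_T\le2$. Otherwise put $K=\lceil(r^2/(r+T))^{1/3}\rceil\ge2$.

*Step 1: delays.* Call an atom of $\mathcal F_t$, $t<T$, *heavy* if its probability exceeds $1/K$. Let $\rho$ be the first time $t<T$ at which the current atom is not heavy, with $\rho=T$ if there is none. The event $\{\rho<T\}$ is a disjoint union of such first non-heavy atoms. Pack these greedily into $K$ events $G_1,\dots,G_K$, possibly empty, each of probability at most $2/K$.

To *delay* a stopping time $\tau$, choose $j$ uniformly and replace $\tau$ by $T$ on $G_j\cap\{\tau\ge\rho\}$. For every $j$ this gives a stopping time. If $z\ge-2$, it lowers $\mathbb E\,h_k(\tau,z)$ by at most $8/K$.

*Step 2: a fixed point.* Given distributions $\pi_k$ on stopping times, let $s_k$ be a delayed sample from $\pi_k$, and put
$$
\bar\nu=\mathbf E\,\nu(s),\qquad z=\max\Big\{-2,\ -\frac{\mathbf ED(s)}{r+\bar\nu}\Big\}.
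$$
Since $z$ is continuous in $\pi$, Kakutani's theorem gives $\pi$ such that each $\pi_k$ is supported on maximisers of $\mathbb E\,h_k(\cdot,z)$.

Let $\sigma$ be the minimum of all stopping times in these supports. On $\{\sigma=t\}$, $t<T$, some player exercises optimally, so $\mathbb E(z\mid\mathcal F_t)\le2$. On $\{\sigma=T\}$ we have $z=0$. Hence $w=5+z$ satisfies
$$
\mathbb Ew\le7,\qquad |h_k(\tau,z)|\le w .
$$

For a realisation $s$, put $\Delta=\sum_k\big(h_k(s_k,z)-\mathbf E h_k(s_k,z)\big)$. Then
$$
(r+\nu(s))(z-\ell(s))=\Delta+\big[(r+\bar\nu)z+\mathbf ED(s)\big].
$$
The bracket is nonnegative and vanishes where $z>-2$. Therefore
$$
|\hat\ell(s)-z|\le\frac{|\Delta|}{r+\nu(s)}.\tag{2}
$$

*Step 3: rounding.* Put
$$
B_k=h_k(s_k,z)\mathbf 1_{\{\rho<T,\ s_k\ge\rho\}},\qquad A_k=h_k(s_k,z)-B_k,\qquad C_k=\mathbf 1_{\{s_k=T\}}.
$$
The sets $H\cap\{\rho=t+1\}$, with $H$ a heavy atom of $\mathcal F_t$, partition $\Omega$, and $A_k$ is constant on each. So all $A_k$ lie in one space of dimension at most $TK$. The delays ensure that $\mathbf EB_k^2\le Kw^2\,\mathbf EC_k$ at every point of $\Omega$.

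Use the norms
$$
\|A\|^2=\mathbb E\frac{A^2}{w},\qquad
\|(B,C)\|^2=\mathbb E\,\frac{B^2/(Kw)+wC^2}{r+\bar\nu}.
$$
Then $\|A_k\|^2\le7$ and $\sum_k\mathbf E\|(B_k,C_k)\|^2\le14$. Lemma 3.3 gives a realisation $s$ whose centred sums satisfy $\|\Delta_A\|^2\le42TK$ and $\|(\Delta_B,\Delta_C)\|^2\le84$.

Since $\Delta=\Delta_A+\Delta_B$ and $\Delta_C=\nu(s)-\bar\nu$, inequality (2) and Cauchy–Schwarz give
$$
\mathbb E|\hat\ell(s)-z|
\le\mathbb E\Big[\frac{|\Delta_A|}{r}+\frac{|\Delta_B|}{r+\bar\nu}+\frac{|\Delta_B\Delta_C|}{r(r+\bar\nu)}\Big]
=O\Big(\frac{\sqrt{TK}}r+\sqrt{\frac Kr}+\frac{\sqrt K}r\Big).
$$
Lemma 3.2 now yields an error $O\big(1/K+\sqrt{K(r+T)}/r\big)$, which is the stated bound. ∎

## 4 Games with Two Exercise Dates

**Theorem 4.1.** *For every $r_0\ge0$ there is $c(r_0)>0$ such that $\varepsilon_2(m,r)\ge c(r_0)$ for all $m\ge3$ and $0\le r\le r_0$. The examples have $X_{k,0}=X_{k,2}=0$.*

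One cannot simply add idle players to a small counterexample. By staying, they would share every gain and loss and make the error small. Paying them to leave would create a large deficit and drive out the original players too. We need a way to make them leave for a payoff of zero.

### 4.1 Unstable Populations

The first ingredient is a family of types in which every population can be exploited, either by type $0$ or by a type close to one that is already common.

**Proposition 4.2.** *There are $\gamma>0$ and a random sequence $(p_i,d_i)_{i\ge0}$, with terms in a finite subset of $[\frac14,\frac34]\times[\gamma,\frac14]$, with the following property. For every finitely supported probability vector $\mu$ on $\{0,1,\dots\}$, some $i$ satisfies*
$$
\mathbb E\Big[d_i-p_i\frac{\langle\mu,d\rangle}{\langle\mu,p\rangle}\Big]\ge\gamma,
$$
*and either $i=0$ or $\max\{\mu_{i-1},\mu_i,\mu_{i+1}\}\ge\gamma$.*

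The proof is in Appendix A.2.

**Definition 4.3 (Race).** Fix $0<\kappa\le1/16$. Designate $m'\ge m/2$ players as *runners*, each with $X_{k,0}=0$. The $j$-th runner has *type* $\lfloor\log_2(m'/j)\rfloor$.

A *race* is an event $R\in\mathcal F_1$ of probability $1/4$ on which $F=0$, all $\xi_k=0$, and $X_{k,t}=y_k$ for $1\le t<T$. To draw the $y_k$, first draw $(p,d)$. Then, independently for each runner of type $i$, put
$$
y_k=\begin{cases}-1&\text{with probability }p_i,\\ \kappa d_i/(1-p_i)&\text{otherwise.}\end{cases}
$$
All other players have $y_k=-1$.

Note that $y_k\le\kappa$. At least half of the runners have type $0$, and the number of type $i$ differs from $m'2^{-i-1}$ by less than one.

Given a profile, call a player *absent* if he exercises at time $0$ and *present* otherwise. Let $n$ be the number present. A payoff *on* an event means the expectation of the payoff times the indicator of that event. A player can *secure* an amount if some stopping time $\tau\ge1$ earns him at least that amount against the given strategies of the others.

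**Lemma 4.4.** *If all absent players receive $0$, then the total payoff on $R$ is at most $4\kappa(r+1)$, and every player can secure $-6\kappa$ on $R$.*

*Proof.* Condition on $R$. Let $L$ count the present players with $y_k=-1$. Chebyshev's inequality, applied given $(p,d)$, shows that $\mathbb P(L<n/8)\le16/n$ for $n\ge1$.

Let $Y\le\kappa n$ be the sum of the exercise payoffs taken. The total payoff is $Yr/(r+\nu)$ if $\nu\ge1$, and $Y$ if $\nu=0$. If $\nu\ge n/16$, it is at most $16\kappa r$. If $\nu<n/16$ and $L\ge n/8$, then $Y\le\kappa n-n/16\le0$. So its conditional expectation is at most $16\kappa(r+1)$.

Now count player $k$ as present, and let $Q$ be the sum of $y_j^+$ over present players. Let him exercise if $y_k\ge0$ or $Q>L$, and stay otherwise. If he stays and $j<L$ players take the payoff $-1$, then
$$
\lambda\ge\min\Big\{0,\frac{j-Q}{L-j}\Big\}\ge-\frac QL .
$$
He therefore receives at least
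$$
y_k^+-\mathbf 1_{\{y_k=-1\}}\min\{1,Q/L\}.\tag{3}
$$
The subtracted term has conditional expectation at most $8\kappa+\kappa n\cdot16/n=24\kappa$. Multiplying both bounds by $\mathbb P(R)$ finishes the proof. ∎

**Proposition 4.5 (No Large Population).** *For each $\kappa$ there is $\eta\in(0,1)$ such that no game containing a race has an $\eta$-equilibrium with all of the following properties:*

1. *absent players receive $0$, and $r+1\le\eta n$;*
2. *every runner can secure $-\eta$ on $R^c$;*
3. *the total payoff on $R^c$ is at most $\eta n$;*
4. *the total expected payoff of the non-runners is at least $-\eta n$.*

*Proof.* Suppose there are such games and profiles with $\eta\to0$. Then $n\to\infty$. Let $\beta n$ runners be present, with type distribution $\mu$ (arbitrary if $\beta=0$). Put
$$
u_i=\mathbb E\Big[d_i-p_i\frac{\beta\langle\mu,d\rangle}{1-\beta+\beta\langle\mu,p\rangle}\Big].
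$$
Given $(p,d)$, the variables $Q/n$ and $L/n$ in (3) are within $O(n^{-1/2})$, in $L^2$, of $\kappa\beta\langle\mu,d\rangle$ and $1-\beta+\beta\langle\mu,p\rangle\ge1/4$ respectively. By (3) and property 2, a runner of type $i$ can secure $\kappa u_i/4-o(1)$, uniformly in $i$. He can also take $0$ at time $0$. His equilibrium payoff is thus at least $\kappa u_i^+/4-o(1)$.

By Lemma 4.4 and properties 1, 3 and 4, the runners receive at most $3\eta n$ in total. Consequently
$$
\beta\sum_i\mu_iu_i^+=o(1),\qquad u_i\le o(1)\ \text{ if some runner of type $i$ is absent}.\tag{4}
$$
On the other hand,
$$
\sum_i\mu_iu_i=\mathbb E\,\frac{(1-\beta)\langle\mu,d\rangle}{1-\beta+\beta\langle\mu,p\rangle}\ge\gamma(1-\beta).
$$
So, along a subsequence, $\beta\to0$ or $\beta\to1$.

If $\beta\to0$, some runner is absent, since $m'\ge m/2$. But every $u_i\ge\gamma-o(1)$, contradicting (4).

If $\beta\to1$, take the type $i$ given by Proposition 4.2. Then $u_i\ge\gamma-o(1)$, so all runners of type $i$ are present. If $i=0$, this gives $\mu_i\ge1/2$. Otherwise one of the types $i-1,i,i+1$ has at least $\gamma\beta n$ members, and the type sizes give $\mu_i\ge\gamma/2-o(1)$. Both cases contradict (4). ∎

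### 4.2 Construction of the Example

*Proof of Theorem 4.1.* Take $T=2$, $F=0$ and $\xi_k=0$, and let everyone be a runner. The complement of the race consists of three atoms of probability $1/4$. Put
$$
\delta=\frac1{(r+1)(r+2)},\qquad a=\frac1{r+2}+\frac\delta2,\qquad b=\frac{2+\delta/4}{r+1},
$$
and define $X_{k,1}$ on these atoms as follows.

| Player | Atom 1 | Atom 2 | Atom 3 |
|---|---|---|---|
| $1$ | $-5$ | $-5$ | $b$ |
| $2$ | $-5$ | $a$ | $0$ |
| $3$ | $1$ | $1$ | $1$ |
| $k\ge4$ | $-5$ | $-5$ | $-5$ |

Choose $\kappa$ small in terms of $r_0$, and then $\epsilon$ small in terms of both. Suppose there is an $\epsilon$-equilibrium.

The positive entries in each column sum to less than $4$, so nobody accepts $-5$. Hence staying pays at most $0$ on each atom. Player 3 can secure $3/4-6\kappa$, so he is present, and he exercises on all three atoms. By Lemma 4.4, every player receives at least $-6\kappa-\epsilon$ on $R$.

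Suppose $n'\ge1$ of the players $k\ge4$ are present. Their total expected payoff is at most
$$
-\frac{3n'}{4(r+n'+2)}+4\kappa(r+1)+3(6\kappa+\epsilon)\le-\frac1{2(r_0+3)}.
$$
Each receives at least $-\epsilon$, so $n'\ge1/(2\epsilon(r_0+3))$. On $R^c$, every player secures $-4/n'$ by staying, and the total payoff is at most $4$. For small $\epsilon$ this contradicts Proposition 4.5. Thus all players $k\ge4$ are absent.

Players 1 and 2, when present, accept their nonnegative entries, since staying pays at most $-1/(r+2)$. Their payoffs from being present, summed over the three atoms, are therefore as follows. An absent player obtains the same sums by deviating.

| Player | The other is absent | The other is present |
|---|---|---|
| $1$ | $\delta/(4(r+1))$ | $-\delta/(4(r+1))$ |
| $2$ | $-\delta/2$ | $\delta/2$ |

Absence pays $0$, so player 1 wants to make the opposite choice to player 2, while player 2 wants to make the same choice. By Lemma 4.4, each can secure $-6\kappa$ on $R$ and receives at most $4\kappa(r+1)+12\kappa+2\epsilon$ there. For small $\kappa$ and $\epsilon$, one of them gains more than $\epsilon$ by switching, a contradiction. Dividing all payoffs by $5$ gives the theorem. ∎

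## 5 Optimality of the Exponent

**Theorem 5.1.** *There is an absolute constant $c>0$ such that, for every $r\ge0$ and all sufficiently large $m\ge m_0(r)$,*
$$
\varepsilon_4(m,r)\ge c\,(1+r)^{-1/3}.
$$

By Theorem 4.1, it suffices to treat large $r$. We use the race to keep the number of present players at order $r^{4/3}$. Their random claims produce a signal of size at least $r^{2/3}$. A group of about $r/4$ players detects its sign, and their response rewards, by about $r^{-1/3}$, those who predicted that sign. A tournament ensures that some present player predicts it badly.

### 5.1 Construction of the Game

Take $\kappa=1/16$ and the corresponding $\eta$ from Proposition 4.5. Let $\zeta>0$ be a small absolute constant, and let $r$ be large in terms of $\zeta$. Constants in $O(\cdot)$ do not depend on $\zeta$, $r$ or $m$. Put
$$
n_0=\lceil r^{4/3}\rceil,\quad N=\lceil8n_0/\eta\rceil,\quad q=\lfloor r/4\rfloor,\quad \theta=\zeta^2r^{-1/3},\quad\epsilon=\zeta^3r^{-1/3}.
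$$

By Erdős [8], there is a finite tournament in which, for every set of at most $N$ vertices, some vertex beats them all. Call its vertices *labels*. A *guess* is a nonzero vector of nonnegative integers, indexed by the labels, with sum at most $N$. There are four kinds of players:

- For each guess $x$ there are $N$ *guessers*. They carry a label that beats every label in the support of $x$.
- There are $n_0$ *anchors*.
- There are $q$ *detectors*.
- All remaining players are runners. We choose $m_0(r)$ so that they form at least half of the players.

At time $0$, exercise pays $0$ to guessers and runners, and $-2$ to anchors and detectors. At time $1$, one of three events occurs: the race $R$, a *test* $H$ of probability $\eta/14$, or the remaining event $G$.

On $G$, all exercise payoffs at times $1,2,3$ are $0$, and $F=2n_0$. Guessers have $\xi_k=0$ and all others have $\xi_k=-1$.

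On $H$, independent variables $\chi_a$, one for each label $a$, are revealed at time $1$. Each is a uniform variable on $[-1,1]$, rounded towards zero to a multiple of $1/N$. For a guesser $k$ with guess $x$ and label $a$, put
$$
b_k=-\chi_a,\qquad B_k=\{\langle x,\chi\rangle>0\}.
$$
For anchors and runners put $b_k=0$ and $B_k=H$. At time $1$, exercise pays $0$ to a detector and $b_k$ to any other player.

At time $2$, one of three equally likely branches is revealed: *bonus*, *report* or *probe*. At time $3$, the probe branch splits with equal probabilities into *signal* and *penalty*. These choices are independent of $\chi$. The table gives $(X_{k,2},X_{k,3},\xi_k)$ and $F$.

| Outcome | Non-detector $k$ | Detector | $F$ |
|---|---|---|---|
| bonus | $(7,7,0)$ | $(1-\theta,1-\theta,0)$ | $-N$ |
| report | $(-2,-2,0)$ on $B_k$, and $(0,0,-2)$ off $B_k$ | $(-1,-1,-3)$ | $-q/2$ |
| signal | $(b_k,b_k,b_k)$ | $(0,0,0)$ | $0$ |
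| penalty | $(b_k,b_k-1,b_k-1)$ | $(0,0,-1)$ | $0$ |

Since $|F|\le N\le m$ and $|\xi_k|\le3$, all $|X_{k,t}|\le7$.

**Lemma 5.2.** *In an $\epsilon$-equilibrium, all anchors and detectors are present, at least $n_0$ guessers are present, and $n<N$.*

*Proof.* Every exercise payoff at time $1$ is at least $-1$, which gives the first claim.

If fewer than $n_0$ guessers are present, an absent guesser can stay on $G$ and exercise at time $1$ elsewhere. If $i$ non-guessers stay on $G$, he receives at least $(2n_0+i)/(r+n_0+i)\ge1$ there. He thus secures $2\mathbb P(G)-1>1/3$, a contradiction.

Suppose $n\ge N$. Property 1 of Proposition 4.5 then holds, and exercising at time $1$ gives property 2. The realised total payoff is at most $2n_0$ in $G$ and at most $7n$ in $H$, which gives property 3. The non-runners receive at least $-\epsilon n-2n_0$ in total, which gives property 4. This contradicts the proposition. ∎

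We also need a fact about the signal, proved in Appendix A.3.

**Lemma 5.3.** *Let $x$ be a guess with $\|x\|_2\ge6$, and let $Z=\langle x,\chi\rangle$. Then $\mathbb P(0<Z<t)\le(t+2)/\|x\|_2$ for $t>0$. If $\sum_{a\in I}x_a^2\le\|x\|_2^2/2$ and the event $B$ depends only on $(\chi_a)_{a\in I}$, then $\mathbb P(B\,\triangle\,\{Z>0\})\ge1/42$.*

### 5.2 Absence of Approximate Equilibria

*Proof of Theorem 5.1.* Suppose the game has an $\epsilon$-equilibrium. Let $x_a$ be the number of present guessers with label $a$. By Lemma 5.2, $x$ is a guess and $\|x\|_2\ge\sqrt{n_0}\ge r^{2/3}$. Put $Z=\langle x,\chi\rangle$.

*Step 1: freezing $\lambda$.* By (1) and Lemma 5.2, $|\lambda|\le8N/r$. A change of strategy by one player therefore moves $\lambda$ by $O((1+|\lambda|)/r)=O(r^{-2/3})$, which is at most $\epsilon$ for large $r$. So every player's strategy is $2\epsilon$-optimal in his *frozen problem*: the stopping problem with terminal reward $\xi_k+\lambda$, where $\lambda$ is held at its equilibrium value.

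From now on, expectations and probabilities of events within $H$ are conditional on $H$. For a present player $k$, let $\mathcal R_k\ge0$ be the amount by which his expected payoff given $\chi$ falls short of the optimum of his frozen problem from time $1$. Put $\mathcal R=\sum_k\mathcal R_k$. Then
$$
\mathbb E\mathcal R_k=O(\epsilon),\qquad\mathbb E\mathcal R=O(\zeta^3r).\tag{5}
$$
Write $\lambda_{\rm bon},\lambda_{\rm rep},\lambda_{\rm sig},\lambda_{\rm pen}$ for the values of $\lambda$ in the four outcomes. They are functions of $\chi$.

*Step 2: the report branch.* Let $W+q/2$ be the number of detectors who continue at time $1$. Let $M-r$ be the number of present non-detectors for whom $B_k$ occurs. Because the anchors are present, $n_0\le M\le2N$. Let $\psi$ be $\lambda_{\rm rep}$ truncated to $[-2,2]$. We claim that
$$
|\psi-W/M|\le3\mathcal R/n_0.\tag{6}
$$

Let $J$ consist of the present non-detectors and the detectors who continue. Using the report row of the table, put
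$$
g_k(t)=\max\{X_{k,3},\xi_k+t\},\qquad\Psi(t)=rt+\sum_{k\in J}g_k(t)+q/2 .
$$
The function $\Psi$ is increasing and equals $Mt-W$ on $[-2,2]$, an interval containing its zero. Since the total payoff is $F-r\lambda$, we have $\Psi(\lambda_{\rm rep})=\sum_{k\in J}e_k$, where $e_k$ is $g_k(\lambda_{\rm rep})$ minus the payoff of player $k$ in the report outcome.

If $k$ continues at time $1$, then $0\le e_k\le3\mathcal R_k$. Otherwise he is a non-detector who took $b_k$, and $e_k\ge-3$. By continuing he could obtain $7$, $g_k(\lambda_{\rm rep})$ and $b_k$ in the three branches, so
$$
3\mathcal R_k\ge6+e_k\ge|e_k|.
$$
Thus $|\Psi(\psi)|\le|\Psi(\lambda_{\rm rep})|\le3\mathcal R$, which proves (6). The same comparison shows that exercise at time $1$ is never optimal in the frozen problem of a non-detector.

*Step 3: the detectors.* Let $i$ be the number of non-detectors who continue past time $2$ in the probe branch. In the signal outcome the numerator of (1) is exactly $Z$, whatever the players do after time $0$. In the penalty outcome it is $Z+i+i'$, where $i'\le q$ detectors stay.

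Compare the payoffs of these $i$ players with exercise at time $2$. Their total gain, summed over the two outcomes, is at most
$$
\frac{i}{r+i}Z^+-i+\frac i{r+i}(Z^++i+q)=\frac i{r+i}(2Z^++q-r).
$$
If $Z\le r/8$ and $i\ge r$, this is at most $-r/4$. Each outcome has probability $1/6$, so in that case $\mathcal R\ge r/24$.

Now work on the event $\{\mathcal R<r/24\}$, which has probability $1-O(\zeta^3)$ by (5). There $Z\le r/8$ implies $i<r$, and (6) gives $\lambda_{\rm rep}<2$. Also $\lambda_{\rm bon}\le0$, since all claims in that outcome are at least $-1$. The frozen value to a detector of continuing at time $1$ is therefore
$$
-\frac\theta3+\frac16\lambda_{\rm sig}^++\frac16(\lambda_{\rm pen}-1)^+ .
$$

- If $Z\le0$, then $\lambda_{\rm sig}\le0$ and $\lambda_{\rm pen}\le(i+i')/(r+i')\le1$. The value is $-\theta/3$.
- If $Z\ge12\theta r$, then $\lambda_{\rm sig}\ge\min\{Z/(3r),\,r/(16N)\}\ge4\theta$ for small $\zeta$. The value is at least $\theta/3$.

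By Lemma 5.3, the remaining range of $Z$ has probability $O(\zeta^2)$. Hence, by (5), each detector departs from the rule "continue exactly when $Z>0$" with probability
$$
O(\zeta^3+\zeta^2+\epsilon/\theta)=O(\zeta).
$$
Let $W^*=q/2$ if $Z>0$, and $W^*=-q/2$ otherwise. Then $\mathbb E|W-W^*|=O(\zeta r)$, and (5) and (6) give
$$
\mathbb E|\psi-W^*/M|=O(\zeta r^{-1/3}).\tag{7}
$$

*Step 4: the guessers.* All guessers have the same frozen problem outside $H$ and in the bonus branch. In the probe branch their payoffs differ only by the terms $b_k$, which have mean zero. In the report branch, guesser $k$ has value $(\lambda_{\rm rep}-2)^++\psi\mathbf 1_{B_k}$. So his frozen value of being present is
$$
U_k=U+\frac{\eta}{42}\,\mathbb E(\psi\mathbf 1_{B_k}),
$$
where $U$ does not depend on $k$.

As $n<N$, some guesser $k$ with guess $x$ is absent. For him $B_k=\{Z>0\}$ and $U_k\le2\epsilon$. Every present guesser $j$ has $U_j\ge-\epsilon$. By (7),
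$$
\frac q{4N}\,\mathbb P(B_j\triangle B_k)\le\mathbb E\Big[\frac{W^*}M(\mathbf 1_{B_k}-\mathbf 1_{B_j})\Big]\le O(\zeta r^{-1/3}).
$$
Thus every present guesser $j$ satisfies
$$
\mathbb P(B_j\,\triangle\,\{Z>0\})=O(\zeta).\tag{8}
$$

Let $I(a)$ be the set of labels beaten by $a$. In a tournament,
$$
\sum_ax_a^2\sum_{a'\in I(a)}x_{a'}^2\le\tfrac12\|x\|_2^4 .
$$
So some $a$ with $x_a>0$ has $\sum_{a'\in I(a)}x_{a'}^2\le\|x\|_2^2/2$. Take a present guesser $j$ with label $a$. His guess is supported in $I(a)$, so by Lemma 5.3 the probability in (8) is at least $1/42$.

This is a contradiction for small $\zeta$. Dividing all payoffs by $7$ completes the proof. ∎

Combining the three theorems with monotonicity in $T$ gives the following.

**Corollary 5.4.** *Fix $T\ge2$. Along any sequence of pairs $(m,r)$ with $m\ge3$, we have $\varepsilon_T(m,r)\to0$ if and only if $r\to\infty$. If $T\ge4$, then for all $r\ge0$,*
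$$
c\,(1+r)^{-1/3}\le\liminf_{m\to\infty}\varepsilon_T(m,r)\le\sup_m\varepsilon_T(m,r)\le C_T\,(1+r)^{-1/3}.
$$

**Remark 5.5.** Some restriction on $m$ in Theorem 5.1 is necessary. If the delays in Section 3 are omitted and the players are sampled independently, then $\mathbf E|\Delta|\le w\sqrt m$. This gives $\varepsilon_T(m,r)\le18\sqrt m/r$ for every $T$ and $r\ge1$. Hence $m_0(r)$ must be at least of order $r^{4/3}$. Our construction uses far more players. We have not determined the least possible $m_0(r)$, or the exponent for $T=2$ and $T=3$.

## A Appendix

### A.1 Proof of Lemmas 3.2 and 3.3

*Proof of Lemma 3.2.* Define $s'$ from $s$ by making everyone who would stay exercise at time $T-1$ on the event $\{\ell(s)<-2\}$. Since $X_{k,T-1}-X_{k,T}\ge-2$, player $k$ receives at least $h_k(s_k,\hat\ell(s))$ under $s'$, and $\ell(s')\le\ell(s)$.

Suppose he deviates to $\tau$. Where he now stays instead of exercising, the new value of $\ell$ is a weighted average of $\ell(s')$ and $X_{k,s'_k}-X_{k,T}\le2$, with weight at most $1/r$ on the latter. So he receives at most $h_k(\tau,\hat\ell(s))+4/r$.

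Replacing $\hat\ell(s)$ by $z$ changes each of the two expectations by at most $\mathbb E|\hat\ell(s)-z|$. ∎

*Proof of Lemma 3.3.* Consider distributions $\pi_k$ on the possible values of $(A_k,B_k)$ which satisfy $\sum_k\mathbf E_{\pi_k}A_k=\sum_k\mathbf EA_k$. Among them, minimise
$$
\Phi(\pi)=\Big\|\sum_k(\mathbf E_{\pi_k}B_k-\mathbf EB_k)\Big\|^2+2\sum_k\mathbf E_{\pi_k}\|B_k-\mathbf E_{\pi_k}B_k\|^2 .
$$
Choose a minimiser with the smallest total support. The original distributions show that $\Phi(\pi)\le2\sum_k\mathbf E\|B_k\|^2$.

Suppose the set $J$ of indices with nondegenerate $\pi_k$ has more than $2d$ elements. For $k\in J$, move mass $t_k$ between two support points. This changes $\mathbf E_{\pi_k}B_k$ by $t_ku_k$ for some vector $u_k$. The quadratic part of the change in $\Phi$ is
$$
\Big\|\sum_kt_ku_k\Big\|^2-2\sum_kt_k^2\|u_k\|^2 .
$$
The Gram matrix of the normalised nonzero $u_k$ has trace at most $|J|$, so at most $|J|/2$ of its eigenvalues exceed $2$. The form is therefore nonpositive on a subspace of dimension at least $|J|/2>d$.

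That subspace contains a nonzero $t$ preserving the $d$ constraints. Along this direction $\Phi$ is concave with an interior minimum, hence constant. Moving until some mass vanishes reduces the support, a contradiction.

Now sample independently from the $\pi_k$. The two squared norms in the statement have expectations at most $2da^2$ and $\Phi(\pi)$. By Markov's inequality, with positive probability neither exceeds three times this bound. ∎

### A.2 Proof of Proposition 4.2

For a finitely supported probability vector $\mu$ on $\{0,1,\dots\}$, put $t=\sum_{|i-j|\ge2}\mu_i\mu_j$ and $\mu_{-1}=0$. Define four probability vectors by
$$
v^1_i=\mu_{i-1},\qquad v^2_i=\mu_i,\qquad v^3_i=\mu_{i+1}+\mathbf 1_{\{i=0\}}\mu_i,\qquad v^4_i=\mathbf 1_{\{i=0\}}.
$$
Let $v=v(\mu)$ equal $v^1$ for $t\le0.01$, $v^2$ at $t=0.02$, $v^3$ at $t=0.03$, and $v^4$ for $t\ge0.04$. Interpolate linearly in $t$ between these values.

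**Lemma A.1.** *The gap $\Gamma(\mu)=\max_iv_i-\langle\mu,v\rangle$ is bounded below by a constant $\gamma_0>0$.*

*Proof.* We first show that $\Gamma$ never vanishes. Suppose $v_i=V:=\max_jv_j>0$ throughout the support of $\mu$.

If $t\ge0.03$, the largest support point $j$ is at least $2$ and has $v_j=0$, which is impossible. So $t<0.03$. Since $1-t\le3\max_i\mu_i$, we have $\max_i\mu_i>0.32$.

*Case 1: $t\le0.02$.* Write $v=(1-\sigma)\mu+\sigma v^1$. Let $j$ be the smallest support point, and put $a=\mu_j$. Then $V=(1-\sigma)a$. Hence $\sigma<1$, so $t>0.01$, and $a=\max_i\mu_i$.

Let $l$ be the smallest support point with $l\ge j+2$. If $\mu_{l-1}=0$, then $\mu_l=a$. Otherwise $l=j+2$, and the equations $v_{j+1}=v_{j+2}=V$ give
$$
\mu_l=(1-y+y^2)a\ge3a/4,\qquad y=\frac{\sigma}{1-\sigma}.
$$
Thus $t\ge2a\mu_l>0.03$, a contradiction.

*Case 2: $0.02<t<0.03$.* Write $v=(1-\sigma)\mu+\sigma v^3$, and argue downwards from the largest support point $j\ge2$, with $a=\mu_j$. Again $V=(1-\sigma)a$ and $a=\max_i\mu_i$. From $\sigma a\le v_{j-1}\le V$ we get $\sigma\le1/2$.

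Let $l$ be the largest support point with $l\le j-2$. The calculation of Case 1 applies unless $l=0$. In that case the coefficient of $\mu_0$ in $v_0$ is $1$ in place of $1-\sigma$, which costs at most a factor $2$. So $\mu_l\ge3a/8$ and $t\ge3a^2/4>0.03$, again a contradiction.

Now suppose $\Gamma(\mu)\to0$ along a sequence. For $t\ge0.04$ we have $\Gamma=1-\mu_0\ge t/2$, so eventually $t<0.04$. Then $\max_iv_i\ge\frac12\max_i\mu_i>1/8$. At most $16$ indices have $v_i\ge1/16$, and the others carry $\mu$-mass at most $16\Gamma$.

Since $\Gamma$ is Lipschitz in the $\ell^1$ norm, we may assume that $\mu$ has at most $16$ support points. Shorten to $3$ every longer gap between consecutive support points, and between $0$ and the first one. This leaves $\Gamma$ unchanged and puts the support inside $\{0,\dots,48\}$. Compactness then gives a zero of $\Gamma$, which is impossible. ∎

**Lemma A.2.** *Let $\Lambda$ be a finite set, and let $f$ be a continuous map from probability vectors $\pi$ on $\Lambda$ to $\mathbb R^\Lambda$. Then $f(\pi)-\langle\pi,f(\pi)\rangle\mathbf 1$ lies in the uniformly closed linear span $\mathcal V$ of the maps*
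$$
\phi^{p,d}(\pi)=d-p\,\frac{\langle\pi,d\rangle}{\langle\pi,p\rangle},\qquad p\in[\tfrac14,\tfrac34]^\Lambda,\ d\in\mathbb R^\Lambda .
$$

*Proof.* For $z\in\mathbb R^\Lambda$ write $\bar z=\langle\pi,z\rangle$ and $z^\circ=z-\bar z\mathbf 1$. For small real $y$ and $p=(\mathbf 1+yz)/2$,
$$
\phi^{p,d}=d^\circ-\frac{y\,\bar d}{1+y\bar z}\,z^\circ .
$$
The Taylor coefficients in $y$ belong to $\mathcal V$. So $d^\circ\in\mathcal V$ and $\bar d\,\bar z^kz^\circ\in\mathcal V$ for all $k\ge0$.

Taking $d=\mathbf 1$ gives $\bar z^kz^\circ\in\mathcal V$. Differentiating this with respect to $z$ in the direction $d$ gives
$$
k\,\bar d\,\bar z^{k-1}z^\circ+\bar z^kd^\circ\in\mathcal V\qquad(k\ge1).
$$
Hence $\bar z^kd^\circ\in\mathcal V$ for all $k\ge0$. Powers of linear forms span the polynomials, so by Stone–Weierstrass $g\,d^\circ\in\mathcal V$ for every continuous scalar function $g$. Apply this to each coordinate of $f$, with $d$ the corresponding basis vector, and sum. ∎

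*Proof of Proposition 4.2.* We first reduce the types to a finite set. Let $\omega_0,\omega_1,\dots$ be independent and uniform on $\{1,\dots,K\}$. Give type $i$ the *code*
$$
\alpha(i)=(\omega_i,\omega_{i+1},\mathbf 1_{\{i=0\}})\in\Lambda=\{1,\dots,K\}^2\times\{0,1\}.
$$
The relations $j=i$, $j=i+1$ and $j=i-1$ can be tested on codes by $\omega_j=\omega_i$, $\omega_j=\omega_{i+1}$ and $\omega_{j+1}=\omega_i$. A true relation always passes its test. A false one passes with probability $1/K$.

Now $v_i$ is a fixed Lipschitz function of $\mu_{i-1},\mu_i,\mu_{i+1},t$ and $\mathbf 1_{\{i=0\}}$. The first three are the $\mu$-probabilities of the three relations, and $t$ is the $\mu\otimes\mu$-probability that none holds. Replacing relations by tests defines a continuous map $f$ on distributions over $\Lambda$. If $\alpha_*\mu$ denotes the distribution of codes, then
$$
\mathbb E\,\big|f_{\alpha(i)}(\alpha_*\mu)-v_i(\mu)\big|=O(1/K),
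$$
uniformly in $i$ and $\mu$. Fix $K$ so that this is at most $\gamma_0/8$.

The map $\phi^{p,d}$ is linear in $d$, so finite linear combinations of such maps can be written as averages. By Lemma A.2, there is a finitely valued random pair $(p,d)$, independent of the codes, such that $\mathbb E\phi^{p,d}$ is uniformly within $\gamma_0/4$ of $f-\langle\pi,f\rangle\mathbf 1$. Put $p_i=p_{\alpha(i)}$ and $d_i=d_{\alpha(i)}$.

For an index $i$ maximising $v_i(\mu)$, Lemma A.1 gives
$$
\mathbb E\Big[d_i-p_i\frac{\langle\mu,d\rangle}{\langle\mu,p\rangle}\Big]\ge\frac{\gamma_0}2 .
$$
Also $v_i\ge\gamma_0$, so either $i=0$ or $\max\{\mu_{i-1},\mu_i,\mu_{i+1}\}\ge\gamma_0$.

Adding a multiple of $p$ to $d$ does not change $\phi^{p,d}$, so we can make $d$ positive. Finally scale $d$ to be at most $1/4$ and take $\gamma$ small enough. ∎

### A.3 Proof of Lemma 5.3

Let $\tilde Z$ be the sum formed from the unrounded uniform variables, so that $|Z-\tilde Z|\le1$. Ball's theorem [3] states that hyperplane sections of the unit cube have volume at most $\sqrt2$. Hence $\tilde Z$ has density at most $1/(\sqrt2\,\|x\|_2)$, which gives the first claim.

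Write $\tilde Z=Z_1+Z_2$, where $Z_1$ is the sum over $I$. Put $\sigma^2=\sum_{a\notin I}x_a^2$, so that $\sigma>4$. By symmetry and the same density bound, each of the events $\{Z_2>\sigma/2\}$ and $\{Z_2<-\sigma/2\}$ has probability at least $(1-1/\sqrt2)/2>1/7$.

The variable $Z_1$ is symmetric and unimodal, with variance at most $\sigma^2/3$. Therefore
$$
\mathbb P(|Z_1|\le\sigma/4)\ge\tfrac14\,\mathbb P(|Z_1|\le\sigma)\ge\tfrac16 .
$$
Condition on the unrounded variables indexed by $I$, which determine $B$. Whenever $|Z_1|\le\sigma/4$, each of the events $\{Z>0\}$ and $\{Z<0\}$ has conditional probability at least $1/7$. The second claim follows. ∎
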